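# Sparse Multiple Kernel Learning on a Bounded Domain: Every Intermediate Bandwidth Is Selected

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse multiple kernel learning is commonly used to choose among Gaussian kernels of different bandwidths, in the expectation that a few of them will be kept. We determine which ones are kept when $m$ noisy samples are drawn from a smooth convex body in $\mathbb R^p$, $p\ge2$, and the bandwidths are dyadic. For a generic smooth target, and even for a generic target represented by a single kernel, every bandwidth between a resolution scale and a constant is selected, with a weight asymptotically proportional to the bandwidth. The learned kernel thus behaves like the Laplace kernel. The effect is caused by the boundary, and it has a statistical price: the best squared error over all regularization parameters has exact order $m^{-(p+2)/(2p+2)}$, however smooth the target is. The analysis rests on translation invariance and on a Liouville theorem for the rescaled optimality conditions.

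## I. Introduction

The accuracy of a Gaussian kernel method depends on its bandwidth. Multiple kernel learning [2], [3] proposes to supply many bandwidths at once and to let a sparsity inducing penalty choose.

We study this procedure in a standard regression model. Let $D\subset\mathbb R^p$ be compact and convex, with nonempty interior. The inputs $x_1,\dots,x_m$ are i.i.d. in $D$, with a density bounded above and away from zero. The outputs are $y_i=f_*(x_i)+\varepsilon_i$. The $\varepsilon_i$ are i.i.d., centered and independent of the inputs, with variance $\varsigma^2>0$ and finite fourth moment. The target $f_*$ belongs to the Sobolev space $H^r(\mathbb R^p)$, where $r=p+4$. We write $Xf=(f(x_i))_{i\le m}$, and $\|\cdot\|_D$ for the norm of $L^2(D)$.

**Sparse multiple kernel learning with Gaussian kernels.** For $g\ge0$, let
$$\sigma_g=2^{-g},\qquad k_g(x)=e^{-|x|^2/2\sigma_g^2},$$
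and let $(\mathcal H_g,\|\cdot\|_g)$ be the associated reproducing kernel Hilbert space on $\mathbb R^p$. Take any $G\ge\frac3p\log_2m$, and consider
$$\min_{w\in\mathcal H_0\times\dots\times\mathcal H_G}\ \lambda\sum_{g=0}^G\|w_g\|_g+\frac1{2m}\Big\|X\sum_{g=0}^Gw_g-y\Big\|^2.\tag{MKL}$$
For $\lambda=0$, this means minimizing $\sum_g\|w_g\|_g$ among interpolants.

Given a solution $\bar w$, the estimator is $\bar f=\sum_g\bar w_g$ and the kernel weights are $\theta_g=\|\bar w_g\|_g$. With $K_g=(k_g(x_i-x_j))_{ij}$, optimality means that for some $\alpha\in\mathbb R^m$,
$$\bar w_g=\theta_g\sum_i\alpha_ik_g(\cdot-x_i),\qquad y-X\bar f=m\lambda\alpha,\qquad \alpha^\top K_g\alpha\le1,\ \text{with equality if }\theta_g>0.\tag{1}$$

**Which kernels are selected?** Set $\operatorname{supp}(\bar w)=\{g:\theta_g>0\}$ and $\operatorname{esupp}(\bar w)=\{g:\alpha^\top K_g\alpha=1\}$. Garrigos, Rosasco and Villa [1] proved that, for $\lambda>0$, forward-backward iterates $w^n$ converging to $\bar w$ eventually satisfy
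$$\operatorname{supp}(\bar w)\subset\operatorname{supp}(w^n)\subset\operatorname{esupp}(\bar w).$$
In their experiments with Gaussian kernels, the support found often differs from the planted one. We ask what this support actually is when $m$ is large. If $f_*$ lies in a single $\mathcal H_g$, does it stay close to $\{g\}$? Does its size at least stay bounded? Generically, both answers are negative, and the weights follow a law whose shape does not depend on $f_*$.

## II. Main results

The cost of representing a function on $D$ with the whole dictionary is
$$\Omega(f)=\inf\Big\{\sum_{g\ge0}\|f_g\|_g:\ \sum_{g\ge0}f_g=f\text{ on }D\Big\}.$$
Our only further assumption is that some translation of the target lowers this cost to first order:
$$\Omega(f_*-\partial_ef_*)<\Omega(f_*)\quad\text{for some }e\in\mathbb R^p,\tag{TC}$$
where $\partial_e=e\cdot\nabla$. We first record that this is the typical case.

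**Proposition 1.** *The functions satisfying (TC) form an open dense subset of $H^r(\mathbb R^p)$, and also of each $\mathcal H_g$.*

The resolution scale of (MKL) turns out to be
$$h_\lambda=\min\big\{1,\max\{\lambda,m^{-1/2}\}\big\}^{1/(p+1)}.$$
We say that a statement holds *with high probability* if, for each $\delta>0$, its constants can be chosen so that it holds with probability at least $1-\delta$ for all large $m$, simultaneously for all $\lambda\ge0$ and all solutions $\bar w$. The constants may depend on $\delta$, $D$, $f_*$ and the law of the data, but not on $m$, $G$ or $\lambda$. Data driven choices of $\lambda$ are therefore covered.

**Theorem 1 (Every intermediate bandwidth is selected).** *Assume (TC), $p\ge2$, and that $\partial D$ is $C^1$. Let $\epsilon>0$. There is $C_\epsilon$ such that, with high probability, whenever $\sigma_g,\sigma_{g'}\in[C_\epsilon h_\lambda,1/C_\epsilon]$,*
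$$\theta_g>0\qquad\text{and}\qquad\Big|\frac{\theta_g/\sigma_g}{\theta_{g'}/\sigma_{g'}}-1\Big|\le\epsilon .$$

**Example.** If $f_*(x)=\exp(x_1)$ on $D$, then $f_*-\partial_1f_*=0$ on $D$, so (TC) holds.

Next let $f_*=k_g(\cdot-x_0)$, a single atom of a single kernel. For $e=\sigma_g^2x_0/|x_0|^2$ we have $f_*-\partial_ef_*=(x\cdot x_0/|x_0|^2)f_*$. Multiplication by a coordinate is bounded for $\Omega$, by (2) and (3) below. Hence (TC) holds when $|x_0|$ is large. It fails when $x_0\in D$, since $\Omega(f)\ge|f(x_0)|$.

The second result applies to every convex body, in every dimension.

**Theorem 2 (Support control).** *Assume (TC). There is $C$ such that, with high probability:*

1. *$\theta_g\le C\sigma_g$ whenever $\sigma_g\ge h_\lambda$;*
2. *$\sum_{t\le\sigma_g\le Ct}\theta_g\ge t/C$ whenever $h_\lambda\le t\le1/C$;*
3. *if $Cm^{-1/2}\le\lambda\le1$, then $\operatorname{esupp}(\bar w)\subset\{g:\sigma_g\ge h_\lambda/C\}$.*

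In the setting of Theorem 1, and for $\lambda$ as in item 3, this determines both ends of the inclusions of [1] up to boundedly many indices. For large $n$,
$$|\operatorname{supp}(w^n)|=\frac{\log_2(1/\lambda)}{p+1}+O(1).$$
Items 1 and 2 also show that, for small $h_\lambda$, the learned kernel $\sum_{\sigma_g\ge h_\lambda}\theta_gk_g$ has Fourier transform of order $(1+|\omega|)^{-p-1}$ for $|\omega|\le1/h_\lambda$. This is the spectrum of the Laplace kernel $\exp(-|x|)$.

**Theorem 3 (Saturation).** *Assume (TC). There is $C$ such that, with high probability,*
$$C^{-1}h_\lambda^{p+2}\le\|\bar f-f_*\|_D^2\le Ch_\lambda^{p+2}.$$
*In particular, the smallest squared error over all $\lambda\ge0$ has order $m^{-(p+2)/(2p+2)}$.*

**Discussion on the results.** The rate in Theorem 3 is the minimax rate for smoothness $p/2+1$, and further smoothness does not improve it. For $f_*\in\mathcal H_g$ and bounded outputs, choosing one Gaussian kernel by validation gives $m^{-1+\epsilon}$ for every $\epsilon>0$ [10]. So (MKL) is generically worse than model selection by a power of $m$, even when the truth is 1-sparse.

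We do not know whether Theorem 1 holds for $p=1$ or for domains with corners, and we claim nothing when (TC) fails. The unbounded inputs used in the experiments of [1] are not covered.

**Relation with previous works.** The support of $\bar w$ is compared with the true one in [4], under an irrepresentability condition, and in [5], in finite dimension. The fast rates of [6], [7] require the spaces $\mathcal H_g$ to be weakly correlated, whereas Gaussian spaces are nested. For Gaussian dictionaries, some solution is known to use at most $m+1$ kernels [8], and upper bounds on the risk are given in [9]. We know of no earlier description of the selected bandwidths, and of no earlier saturation theorem for this method. A single Gaussian kernel does not saturate [10], [11].

Boundary bias is classical for smoothing splines, where the kernel is fixed [12]. Here the boundary determines the kernel itself. For very small $\lambda$, the narrowest kernels act as a ridge term, as the spiky component does in [13].

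Several tools are adapted from elsewhere. Lemma 1 is a variational source condition in the sense of [14]. Identity (16) is of Rellich–Pohozaev type; see [15] for a nonlocal instance. Section III-D uses IMS localization and the pointwise inequality of Córdoba and Córdoba [16].

## III. Proofs

The symbols $\lesssim$, $\asymp$, $c$, $C$ involve constants of the kind described above. We write $|\phi|_n$ for the $L^2(D)$ norm of the derivatives of order $n$. Since $\hat k_g(\omega)=c\sigma_g^pe^{-\sigma_g^2|\omega|^2/2}$ and $\|\phi\|_g^2=c\int|\hat\phi|^2/\hat k_g$,
$$\|\phi\|_\infty\le\|\phi\|_g,\qquad\|\partial^\gamma\phi\|_{L^2(\mathbb R^p)}\lesssim\sigma_g^{p/2-|\gamma|}\|\phi\|_g.\tag{2}$$
Conversely, $\|\phi\|_g\lesssim\sigma_g^{-p/2}\|\phi\|_{L^2}$ if $\hat\phi$ is supported in $|\omega|\le1/\sigma_g$. Applying this to the dyadic frequency shells of the Stein extension of $\phi|_D$ gives
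$$\Omega(\partial^\gamma\phi)\lesssim t^{-p/2-|\gamma|}\big(\|\phi\|_D+t^n|\phi|_n\big)\qquad(0<t\le1,\ n>p/2+|\gamma|).\tag{3}$$

For a finite signed measure $\zeta$, set
$$\|\zeta\|_*^2:=\sup_{g\ge0}\langle\zeta,k_g*\zeta\rangle\asymp\sup_{R\ge1}R^{-p}\int_{|\omega|\le R}|\hat\zeta|^2.\tag{4}$$
If $\zeta$ is supported in $D$, then $|\langle\zeta,\phi\rangle|\le\|\zeta\|_*\Omega(\phi)$. This norm is translation invariant, and $\|\chi\zeta\|_*\lesssim\|\zeta\|_*\int|\hat\chi|(1+|\omega|)^{p/2}$. With $\alpha$ as in (1), we put $\eta=\sum_i\alpha_i\delta_{x_i}$, so that $\bar w_g=\theta_gk_g*\eta$ and $\langle\eta,\bar w_g\rangle=\theta_g$.

### A. Proof of Proposition 1

Let $\mathcal B$ be $H^r$ or some $\mathcal H_g$. Openness follows from (3).

Suppose that (TC) fails on a ball of $\mathcal B$, and let $\Omega_a(f)=\Omega(f(\cdot+a))$. Translations are strongly continuous isometries of $\mathcal B$. Hence, for $f$ in a smaller ball $\mathcal U$ and $|a|<a_0$, the Lipschitz function $a\mapsto\Omega_a(f)$ has nonnegative lower derivative in every direction. It is therefore constant, that is, $\Omega_a=\Omega$ on $\mathcal U$.

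Fix $f\in\mathcal U$. By Hahn–Banach there is a linear form $\zeta$ on $H^r$ with $|\zeta|\le\Omega$ and $\langle\zeta,f\rangle=\Omega(f)$. It is a distribution supported in $D$. Convex functions that agree near $f$ have the same subgradients at $f$, so $|\zeta|\le\Omega_a$ on $\mathcal B$. By Hahn–Banach again, $\zeta$ agrees on $\mathcal B$ with a distribution supported in $D+a$. The two are equal, since they have the same convolution with a Gaussian. Thus $\zeta$ is supported in $D'=\bigcap_{|a|<a_0}(D+a)$, a compact convex subset of $\operatorname{int}D$.

The infimum defining $\Omega(f)$ is attained, by weak compactness and (2). An optimal decomposition satisfies $\langle\zeta,f_j\rangle=\|f_j\|_j$, hence $f_j=\|f_j\|_j\,k_j*\zeta$. So $f$ coincides on $D$ with $\sum_j\|f_j\|_j\,k_j*\zeta$. This sum is integrable. It is also real analytic outside $D'$, because it converges uniformly in a complex neighborhood of each such point.

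If $\mathcal B=H^r$, every $f\in\mathcal U$ would be analytic on $\operatorname{int}D\setminus D'$, which is false. If $\mathcal B=\mathcal H_g$, analytic continuation shows that every $f\in\mathcal U$ is integrable. This is false too, since $\mathcal H_g$ contains nonintegrable band-limited functions. ∎

### B. A priori estimates

For a finite sum $\phi=\sum\phi_g$ with $\phi_g\in\mathcal H_g$, put
$$W_t(\phi)=\sum_g\|\phi_g\|_g\min\{1,t^2/\sigma_g^2\}.$$
The decomposition will always be clear from the context.

**Lemma 1.** *For every such $\phi$ and every $t>0$,*
$$\Omega(f_*)-\sum_g\|\phi_g\|_g+cW_t(\phi)\le Ct+Ct^{-p/2}\|f_*-\phi\|_D .$$

*Proof.* Let $\varphi$ be a smooth probability density supported in $D$. For $t\le1/2$, define
$$S_tf(x)=(1-t)^{p/2}\int f((1-t)x+tx')\varphi(x')\,dx'.$$
The Fourier formula for $\|\cdot\|_g$ shows that $S_t$ is a contraction of each $\mathcal H_g$. By convexity, $S_tf|_D$ depends only on $f|_D$, and (3) gives
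$$\Omega(S_tf)\lesssim t^{-p/2}\|f\|_D,\qquad\Omega(f_*-S_tf_*)\lesssim t.$$
With (2), we get $\Omega(S_t\phi_g)\le\min\{1,C(\sigma_g/t)^{p/2}\}\|\phi_g\|_g$. Writing $f_*=(f_*-S_tf_*)+S_t(f_*-\phi)+\sum_gS_t\phi_g$, we obtain
$$\Omega(f_*)-\sum_g\|\phi_g\|_g+\tfrac12\sum_{\sigma_g\le ct}\|\phi_g\|_g\le Ct+Ct^{-p/2}\|f_*-\phi\|_D .$$
For $t>1/2$ this inequality is trivial. Average it over the scales $2^it$, $i\ge0$, with weights $\frac34\,4^{-i}$. ∎

We next collect three properties of the sample, each valid with high probability.

*Sampling.* For dyadic $\ell\in[m^{-1/(2p)},1]$, partition $D$ into the Voronoi cells of a maximal $\ell$-separated set. These $O(\ell^{-p})$ cells are convex, have diameter at most $2\ell$, and contain balls of radius $c\ell$. Since $m\ell^p\ge\sqrt m$, the matrix Chernoff bound on each cell gives $\|Xq\|^2\asymp m\|q\|_D^2$ for all such $\ell$ and all piecewise polynomials $q$ of degree less than $r$. Let $\Pi_\ell$ be the orthogonal projection onto the space of these vectors $Xq$. The Bramble–Hilbert lemma, in the uniform norm on each cell, gives
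$$\begin{gathered}\|X\phi\|\lesssim\sqrt m\,(\|\phi\|_D+\ell^r|\phi|_r),\qquad\sqrt m\,\|\phi\|_D\lesssim\|X\phi\|+\sqrt m\,\ell^r|\phi|_r,\\ \|(I-\Pi_\ell)X\phi\|\lesssim\sqrt m\,\ell^r|\phi|_r.\end{gathered}\tag{5}$$

*Gram matrices.* Let $A_g=K_g-I$. Its entries are nonnegative and $\mathbb E\|A_g\|_F^2\lesssim m^2\sigma_g^p$. Given $x_i$, the $i$-th row sum is a sum of independent $[0,1]$ variables, with mean $\mu\lesssim m\sigma_g^p$. It exceeds $s$ with probability at most $(3\mu/s)^s$. A union bound gives
$$\|A_g\|\lesssim m\sigma_g^p+\log m\ \text{ for all }g,\qquad\|A_g\|\lesssim1\ \text{ if }\sigma_g^p\le m^{-5/4}.\tag{6}$$
The inputs are $m^{-5/(2p)}$-separated, so $\|A_g\|\le m^{-9}$ for $g\ge G$. By (1), both $\|\alpha\|^2$ and $\|\eta\|_*^2$ are then at most $1+m^{-8}$.

*Noise.* For any fixed matrix $M$, $\operatorname{Var}(\varepsilon^\top M\varepsilon)\lesssim\|M\|_F^2$. Hence $\sum_g\mathbb E|\varepsilon^\top A_g\varepsilon|\lesssim m$ and $\sup_g\varepsilon^\top K_g\varepsilon\lesssim m$. Consequently,
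$$|\langle\varepsilon,X\phi\rangle|\lesssim\sqrt m\,\Omega(\phi)\quad\text{for all }\phi.\tag{7}$$

Given a dyadic $h$, call $g$ *coarse* if $\sigma_g\ge h$ and *fine* otherwise. Put
$$F=\sum_{\text{coarse}}\bar w_g,\qquad u=f_*-F,\qquad\bar u=f_*-\bar f .$$
By (2), with the seminorm taken over $D$ or over $\mathbb R^p$,
$$h^r|u|_r\lesssim h^{p/2}(h+W_h(F)).\tag{8}$$

**Proposition 2.** *With high probability, for $\lambda\le1$ there is a dyadic $h\le h_\lambda$, with $h\asymp h_\lambda$, such that*
$$\|u\|_D+\|\bar u\|_D\lesssim h^{p/2+1},\qquad W_h(F)\lesssim h .$$

*Proof for $\lambda\ge\Lambda m^{-1/2}$, where $\Lambda$ is a large constant.* Take $h\in(h_\lambda/2,h_\lambda]$ and $W=W_h(\bar f)$. By (2) and (6), the fine part $\bar f-F$ has $L^2$ norm and empirical norm $O(h^{p/2}W)$. So (5) and (8) give
$$\|\bar u\|_D\lesssim\frac{\|X\bar u\|}{\sqrt m}+h^{p/2}(h+W),\qquad\frac{\|X\bar u\|}{\sqrt m}\lesssim\|\bar u\|_D+h^{p/2}(h+W).\tag{9}$$
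Likewise, (3) gives $\Omega(\bar u)\lesssim h^{-p/2}\|\bar u\|_D+h+W$. By (1),
$$\|X\bar u\|^2+\langle\varepsilon,X\bar u\rangle=m\lambda\langle\eta,\bar u\rangle\le m\lambda\Big(\Omega(f_*)-\sum_g\theta_g+h\Big).$$
Use (7), and Lemma 1 at $t=Lh$ with $L\ge1$:
$$\|X\bar u\|^2+cm\lambda W\le Cm\lambda\big[Lh+(L^{-p/2}+\Lambda^{-1})(h^{-p/2}\|\bar u\|_D+W)\big].$$
Insert (9), and fix $L$ and $\Lambda$ large enough to absorb the terms in $W$. Since $\lambda\asymp h^{p+1}$, we obtain
$$\|X\bar u\|^2\lesssim mh^{p+2},\qquad W_h(\bar f)\lesssim h.\tag{10}$$
With (9), this proves the claim.

*Proof for $\lambda\le\Lambda m^{-1/2}$.* The penalty no longer dominates the noise, and the fine kernels may fit it. Let $h$ be the largest dyadic number not exceeding $m^{-1/(2p+2)}$, and set
$$N=h^{-p}\asymp\sqrt m\,h\asymp mh^{p+2}\asymp m^{p/(2p+2)}.$$
Let $L$ be a large power of two, and put
$$\ell=h/L,\qquad\Pi=\Pi_\ell,\qquad P=I-\Pi,\qquad z=P\varepsilon,\qquad W=W_h(F).$$
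Until $L$ is fixed, constants do not depend on it, and $o(\cdot)$ refers to $m\to\infty$.

*Step 1: the filtered noise.* Markov's inequality and (5) give $\|\Pi\varepsilon\|^2\lesssim L^pN$ and $|\langle z,Xf_*\rangle|\lesssim\sqrt N$. Taylor expansion of the feature map on each cell gives $\operatorname{tr}(PK_g)\lesssim m(\ell/\sigma_g)^{2r}$. Therefore $\sum_{\text{coarse}}(\sigma_g/h)^4z^\top K_gz\lesssim m/L^2$, and
$$|\langle z,XF\rangle|\le\sum_{\text{coarse}}\theta_g(z^\top K_gz)^{1/2}\lesssim\sqrt m\,W/L.\tag{11}$$
Since $\operatorname{tr}A_g=0$, we can write
$$z^\top A_gz=\varsigma^2\big(\operatorname{rank}\Pi-\operatorname{tr}(\Pi K_g)\big)+\xi_g,\qquad\mathbb E\xi_g^2\lesssim m^2\sigma_g^p .$$
In particular $z^\top K_gz\lesssim m$ for all fine $g$. Moreover,
$$\operatorname{tr}(\Pi K_g)\gtrsim m\min\{1,(\sigma_g/\ell)^p\}.$$
To see this, bound $\Pi$ below by the projection on piecewise constants, cut each cell into $O(\max\{1,(\ell/\sigma_g)^p\})$ pieces of diameter at most $\sigma_g$, and apply Cauchy–Schwarz to the numbers of points in the pieces.

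*Step 2: the effective ridge.* Let $T=m\lambda+\sum_{\text{fine}}\theta_g$. Comparison with the minimal interpolant in $\mathcal H_G$ gives $\sum_g\theta_g\lesssim\|y\|\lesssim\sqrt m$. By (1) and Step 1,
$$m\lesssim\langle z,y\rangle=m\lambda\langle z,\alpha\rangle+\sum_g\theta_gz^\top K_g\alpha\lesssim T\sqrt m+m/L .$$
So $T\asymp\sqrt m$ when $L$ is large. For fine $g$ let $b_g=\theta_g/T$, so that $\sum b_g\le1$. With sums over fine $g$, define
$$B=\sum b_gA_g,\qquad Q^2=m^2\sum b_g^2\sigma_g^p,\qquad\Gamma=m\sum b_g\min\{1,(\sigma_g/\ell)^p\}.$$
Note that $T(I+B)=m\lambda I+\sum_{\text{fine}}\theta_gK_g$ is positive semidefinite. Put $a=T\alpha$ and $v=a-z$. Then (1) reads $\varepsilon+Xu=(I+B)a$, that is,
$$Xu+\Pi\varepsilon=(I+B)v+Bz.\tag{12}$$
Our aim is to bound
$$Z=\|v\|^2+v^\top(I+B)v+\Gamma+\sqrt m\,W+L^pN .$$

*Step 3: the fine kernels.* Apply Cauchy–Schwarz to the indices with $\sigma_g^p\ge m^{-2}$, and $b_g\le1$ to the others. This gives $\sum b_g|\xi_g|\lesssim1+Q\sqrt{\log m}$. By Step 1,
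$$-z^\top Bz\ge c\Gamma-CL^pN-CQ\sqrt{\log m}.\tag{13}$$
We also claim that
$$\|B\|\lesssim1+Q/\sqrt N,\qquad\|Bz\|\lesssim Q+Z/\sqrt N,\qquad Q\lesssim\|PBz\|+Z/\sqrt N.\tag{14}$$
By (6), over any set of fine indices,
$$\sum b_g\|A_g\|\lesssim1+m\sum b_g\sigma_g^p+Qm^{-3/8}\log m .$$
The last term is $o(Q/\sqrt N)$, and the first claim follows by Cauchy–Schwarz.

Let $B'$ and $Q'$ be the parts of $B$ and $Q$ coming from $\mathcal I=\{g:N/m^2\le\sigma_g^p\le\ell^p\}$. We have $\mathbb E\|A_gz\|\lesssim m\sigma_g^{p/2}$ and $\sum_{\sigma_g>\ell}b_g\le\Gamma/m$. So the other fine indices contribute $O(\sqrt N+\Gamma/\sqrt N)$ to both $\|Bz\|$ and $Q$.

For $g\in\mathcal I$, the U-statistics $\|A_g\|_F^2$ and $\mathbf 1^\top A_g\mathbf 1$ have relative variance $O(1/N)$. As $|\mathcal I|\lesssim\log m$, they are all of order $m^2\sigma_g^p$. Hence $0\le\operatorname{tr}(A_gA_{g'})\lesssim m^2\min\{\sigma_g,\sigma_{g'}\}^p$, and $\|B'\|_F\asymp Q'$ by Schur's test.

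For $R\in\{I,P\}$ and $g,g'\in\mathcal I$, the standard deviation of $\langle RA_gz,RA_{g'}z\rangle$ given the inputs is at most
$$C\|A_g\|\|A_{g'}\|_F\lesssim m^2(\sigma_g\sigma_{g'})^{p/2}N^{-1/2}\log m .$$
It follows that $\|RB'z\|^2=\varsigma^2\|RB'P\|_F^2+o(Q'^2)$, uniformly in $(b_g)$. Finally,
$$\|B'\|_F-\|PB'P\|_F\le2\sqrt{\operatorname{rank}\Pi}\,\|B'\|\lesssim\ell^{-p/2}(1+\ell^p\Gamma)+o(Q)\lesssim Z/\sqrt N+o(Q).$$
This proves (14).

Now $\|(I+B)v\|^2\lesssim(1+Q/\sqrt N)Z$, while (8) gives $\sqrt m\,h^r|u|_r\lesssim Z/\sqrt N$. Apply $P$ to (12), and use (5), (14) and $\sqrt Z\le Z/\sqrt N$. We get $Q\lesssim Z/\sqrt N+(QZ/\sqrt N)^{1/2}$, hence $Q\lesssim Z/\sqrt N$. Returning to (12) and (5),
$$Q+\sqrt m\,\|u\|_D\lesssim Z/\sqrt N.\tag{15}$$

*Step 4: conclusion.* Complementarity in (1) gives
$$a^\top Ba=T\sum_{\text{fine}}\theta_g(1-\|\alpha\|^2)\ge-1 .$$
Expanding $a=z+v$, we find $2v^\top Bz\ge-1-z^\top Bz-v^\top Bv$. With (12), this yields
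$$\langle a,Xu\rangle\ge\langle z,Xu\rangle+\tfrac12\|v\|^2+\tfrac12v^\top(I+B)v-\tfrac12z^\top Bz-\langle v,\Pi\varepsilon\rangle-\tfrac12 .$$
On the other hand, Lemma 1 at $t=Lh$ gives
$$\langle a,Xu\rangle\le1+T\Big(\Omega(f_*)-\sum_{\text{coarse}}\theta_g\Big)\le-c\sqrt m\,W+CLN+CL^{-p/2}\sqrt{mN}\,\|u\|_D .$$
Combining these with (11), (13) and (15), we obtain $Z\lesssim L^pN+(L^{-1/2}+o(1))Z$. We fix $L$ large and conclude that $Z\lesssim N$. Therefore
$$\|u\|_D\lesssim h^{p/2+1},\qquad W\lesssim h,\qquad Q+\|a-\varepsilon\|\lesssim\sqrt N .$$

By Plancherel and (1), $|\langle\bar w_g,\bar w_{g'}\rangle_{L^2}|\lesssim\theta_g\theta_{g'}\min\{\sigma_g,\sigma_{g'}\}^p$. So any sum of fine components has squared $L^2(\mathbb R^p)$ norm at most
$$C\sum_{\text{fine}}\theta_g^2\sigma_g^p=CT^2Q^2/m^2\lesssim h^{p+2}.$$
This bounds $\bar u$. ∎

### C. Proof of Theorem 2

Let $\lambda_0>0$ be a small constant. For $\lambda>\lambda_0$ we have $\sum\theta_g\le\|y\|^2/(2m\lambda_0)\lesssim1$. Then item 1 is immediate, and item 2 is empty if $C$ is large. So let $\lambda\le\lambda_0$.

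Proposition 2, (8) and (3) give $\Omega(u)\lesssim h$. Hence
$$\sum_{\text{coarse}}\theta_g=\langle\eta,f_*\rangle+O(h)\le\Omega(f_*)+O(h).$$
Lemma 1 applied to $F$ now gives $W_t(F)\lesssim t$ for all $t\ge h$. This implies $\theta_g\lesssim\sigma_g$ for all coarse $g$, and proves item 1.

At $t=h$, the lemma also gives $\langle\eta,f_*\rangle\ge\Omega(f_*)-O(h)$. Thus
$$\langle\eta,\partial_ef_*\rangle\ge\Omega(f_*)-\Omega(f_*-\partial_ef_*)-O(h).$$
On the other hand, $\partial_ek_g$ is odd. By (TC), for $\lambda_0$ small and $m$ large,
$$\langle\eta,\partial_ef_*\rangle\ge c,\qquad\langle\eta,\partial_e\bar w_g\rangle=0\ \text{ for every }g.\tag{16}$$

This prevents any partial sum of the $\bar w_g$ from being too close to $f_*$. Indeed, let $\phi$ be $f_*$ minus such a sum. Then $c\le\langle\eta,\partial_e\phi\rangle\le2\Omega(\partial_e\phi)$. Applying (3) at a small constant multiple of $t\le1$, we obtain
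$$|\phi|_r\lesssim t^{p/2+1-r}\quad\Longrightarrow\quad\|\phi\|_D\gtrsim t^{p/2+1}.\tag{17}$$

Let $A\ge1$ and $h\le t\le1/A$. By the bound $\theta_g\lesssim\sigma_g$ and (2), (17) applies at scale $At$ to $\phi=f_*-\sum_{\sigma_g>At}\bar w_g$. Since $\phi=u+\sum_{h\le\sigma_g\le At}\bar w_g$, we get
$$c(At)^{p/2+1}\le Ct^{p/2+1}+C(At)^{p/2}\sum_{t\le\sigma_g\le At}\theta_g,$$
with $c,C$ independent of $A$. Taking $A$ large proves item 2.

For item 3, let $\Lambda m^{-1/2}\le\lambda\le1$. Since $\alpha=(\varepsilon+X\bar u)/(m\lambda)$, (6), (7) and (10) give
$$\|K_g^{1/2}\alpha\|\lesssim\frac1{\lambda\sqrt m}+\Big(\frac{m\sigma_g^p+\log m}{mh^p}\Big)^{1/2}.$$
The left side is thus below 1 when $\lambda\sqrt m$ and $h/\sigma_g$ are large. ∎

### D. Proof of Theorem 1

We rescale the optimality conditions around an intermediate bandwidth. The next lemma shows that the limiting system has only one solution. For $j\in\mathbb Z$ and $\xi>0$, let $\sigma_j=2^{-j}$ and $\kappa_j(\xi)=\sigma_j^pe^{-\sigma_j^2\xi}$.

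**Lemma 2 (Liouville theorem).** *Let $p\ge2$, $\beta>0$ and $0\le\vartheta_j\lesssim\sigma_j$. Suppose that $\kappa=\sum_j\vartheta_j\kappa_j$ satisfies $\kappa(\xi)\gtrsim\xi^{-(p+1)/2}$, and that for every $j$,*
$$I_j:=\beta\int_0^\infty\frac{\kappa_j}{\kappa}\,\xi^{-3/2}d\xi\le1,\quad\text{with equality if }\vartheta_j>0 .$$
*Then $\vartheta_j=c_p\beta\sigma_j$ for all $j$, where $c_p>0$ depends only on $p$.*

*Proof.* By scaling, $c_p:=\int\kappa_j\,(\sum_i\sigma_i\kappa_i)^{-1}\xi^{-3/2}d\xi$ does not depend on $j$. So $\vartheta_j^*=c_p\beta\sigma_j$ and $\kappa^*=\sum\vartheta^*_j\kappa_j$ solve the system, with equality everywhere.

We first show that $-\xi(\kappa^*)'/\kappa^*>1$. This amounts to
$$\sum_{x\in\xi4^{\mathbb Z}}x^{(p+1)/2}(x-1)e^{-x}>0 .$$
Each term is nondecreasing in $p$, so take $p=2$ and call the summand $q(x)$. It is log-concave on $(1,\infty)$. On $(0,1)$ we have $|q(x)|\le x^{3/2}$ and $|q(x)|\le|q(1/2)|<0.108$. If $x$ is the grid point in $[1/4,1)$, the negative terms therefore total at most $0.108+x^{3/2}/7$ in absolute value.

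- If $x\le1/2$, this is below $0.16$. The grid point in $[3/2,6)$ contributes at least $\min\{q(3/2),q(6)\}>0.18$.
- If $x>1/2$, it is below $0.26$, whereas $q(4x)\ge\min\{q(2),q(4)\}>0.38$.

The ratio $-\xi(\kappa^*)'/\kappa^*$ is continuous and invariant under $\xi\mapsto4\xi$. Hence $\xi^{1/2+s}\kappa^*$ is decreasing for some $s\in(1/2,1)$. Set
$$\rho(\xi)=\frac{\beta\xi^{-3/2}}{\kappa(\xi)\kappa^*(\xi)}\asymp\xi^{p-1/2}.$$
Since $\kappa$ decreases, $\xi^{1-s}\rho(\xi)$ increases.

Introduce the fractional derivative
$$\mathcal Df(\xi)=\frac{-1}{\Gamma(1-s)}\int_0^\infty\frac{f'(\xi+v)}{v^s}\,dv=\frac{s}{\Gamma(1-s)}\int_0^\infty\frac{f(\xi)-f(\xi+v)}{v^{1+s}}\,dv,$$
where $\Gamma$ is Euler's function. The first expression gives $\mathcal D\kappa_j=\sigma_j^{2s}\kappa_j$. The second gives $2f\,\mathcal Df\ge\mathcal D(f^2)$. Put
$$d_j=\frac{\vartheta_j-\vartheta_j^*}{1+\sigma_j^{2s}},\qquad Y=\sum_jd_j\kappa_j .$$
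Then $Y+\mathcal DY=\kappa-\kappa^*$ and $|Y|+\xi|Y'|\lesssim\xi^{-(p+1)/2}\min\{1,\xi^s\}$. Also $\sum|d_j|<\infty$, because $s>1/2$.

We have $1-I_j=\int\kappa_j(\kappa-\kappa^*)\rho\ge0$, and $d_j<0$ whenever $I_j<1$. Consequently,
$$0\ge\sum_jd_j(1-I_j)=\int Y(Y+\mathcal DY)\rho\ge\int Y^2\rho+\frac12\int\mathcal D(Y^2)\rho .$$
The function
$$M(v)=\int_0^v\rho(\xi)(v-\xi)^{-s}d\xi=\int_0^1v^{1-s}\rho(vx)(1-x)^{-s}dx$$
is increasing. Moreover $(Y^2+v|(Y^2)'|)M\lesssim\min\{v^{s-1/2},v^{-s-1/2}\}$. This justifies Fubini's theorem and an integration by parts without boundary terms:
$$\Gamma(1-s)\int\mathcal D(Y^2)\rho=-\int(Y^2)'M=\int Y^2\,dM\ge0 .$$
Therefore $Y=0$. By uniqueness of the Laplace transform, every $d_j$ vanishes. ∎

We now explain why the measure $\xi^{-3/2}d\xi$ appears. We may assume $\lambda\le\lambda_0$, and the rest of the argument is deterministic. Let $k_\theta=\sum_{\text{coarse}}\theta_gk_g$, so that $F=k_\theta*\eta$. For a measure $\zeta$ and a shift $a\in\mathbb R^p$, define
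$$V_\zeta(a)=\langle\zeta,k_\theta*\zeta-(k_\theta*\zeta)(\cdot+a)\rangle=c\int(1-\cos(a\cdot\omega))\,\hat k_\theta|\hat\zeta|^2d\omega .$$
This function is even and nonnegative, and its square root is subadditive. Let $\bar V(t)$ be the mean of $V_\eta$ over the sphere $|a|=t$. Let $S=c\,\hat k_\theta|\hat\eta|^2d\omega$ be the measure appearing in $V_\eta$. From $\theta_g\lesssim\sigma_g$ and (4),
$$S(|\omega|>R)\lesssim\sum_g\sigma_ge^{-\sigma_g^2R^2/4}\lesssim1/R,\qquad\text{hence}\quad\bar V(t)\lesssim t.\tag{18}$$

**Lemma 3.** *The difference $\bar V(t)/t-\bar V(t')/t'$ tends to 0 as $t,t',h/t,h/t'\to0$.*

*Proof.* For $\chi\in C_c^\infty$, let $R_g=k_g*(\chi\eta)-\chi\,(k_g*\eta)$. Its Fourier transform is
$$c\int\hat\chi(\omega')\,[\hat k_g(\omega)-\hat k_g(\omega-\omega')]\,\hat\eta(\omega-\omega')\,d\omega'.$$
For every $n$, the bracket is $O\big(\sigma_g^{p+1}(1+|\omega'|)^{n+1}(1+\sigma_g|\omega-\omega'|)^{-n}\big)$. So (4) gives $\|\partial^\gamma R_g\|_{L^2}\lesssim_\chi\sigma_g^{p/2+1-|\gamma|}$. By (3), the function $a\mapsto\langle\chi\eta,R_g(\cdot+a)\rangle$ has first derivatives $O(1)$ and second derivatives $O(1/\sigma_g)$. Its first order Taylor remainder at 0 is thus $O(\min\{|a|,|a|^2/\sigma_g\})$.

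Sum these remainders with the weights $\theta_g\lesssim\sigma_g$, and put $E(a)=|a|^2\log(1/|a|)+h$. For small $a$,
$$V_{\chi\eta}(a)=\langle\chi\eta,\chi F-(\chi F)(\cdot+a)\rangle+(\text{linear in }a)+O_\chi(E(a)).\tag{19}$$

Fix $\tau\in(0,1/3)$. Since $\partial D$ is $C^1$, there are finitely many $\chi_i\in C_c^\infty$ and unit vectors $\nu_i$ such that $\sum\chi_i^2=1$ near $D$, and
$$(D\cap\operatorname{supp}\chi_i)+a\subset D\quad\text{for all small }a\text{ with }a\cdot\nu_i\ge\tau|a|.$$
Near $D$ we have $\sum\chi_i\,\chi_i(\cdot+a)=1-\frac12\sum(\chi_i-\chi_i(\cdot+a))^2$, which is $1+O(|a|^2)$ in every $C^n$ norm. Sum (19) over $i$. The linear term disappears on taking even parts, and we get
$$V_\eta(a)=\sum_iV_{\chi_i\eta}(a)+O_\tau(E(a)).$$

If $a\cdot\nu_i\ge\tau|a|$, the pairing in (19) tests $F$ against measures supported in $D$ with bounded norm $\|\cdot\|_*$. As $\Omega(F-f_*)\lesssim h$, we may replace $F$ by $f_*$ at cost $O_\tau(h)$. By (3), the pairing then has bounded second derivatives in $a$. Since $V_{\chi_i\eta}$ is even and nonnegative, there is a vector $l_i$ such that
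$$V_{\chi_i\eta}(a)=|l_i\cdot a|+O_\tau(E(a))\quad\text{when }|a\cdot\nu_i|\ge\tau|a|.$$
The remaining directions have spherical measure $O(\tau)$. For them, write $a=(a+2|a|\nu_i)-2|a|\nu_i$. Subadditivity gives $V_{\chi_i\eta}(a)\le10|l_i||a|+O_\tau(E(a))$.

Averaging over directions and summing over $i$, we obtain
$$\bar V(t)/t=(1+O(\tau))\,c\sum_i|l_i|+O_\tau\big(t\log(1/t)+h/t\big),$$
where $c$ and the constant in $O(\tau)$ depend only on $p$. The $l_i$ do not depend on $t$, the left side is bounded by (18), and $\tau$ is arbitrary. The lemma follows. ∎

*End of the proof of Theorem 1.* Consider any sequence of instances satisfying the preceding estimates with the same constants. Take indices $g$ such that $t=\sigma_g\to0$ and $h/t\to0$. Along a subsequence, $\theta_{g+j}/t\to\vartheta_j$ for each $j\in\mathbb Z$, and $\bar V(t)/t$ converges. By Theorem 2, $\vartheta_j\lesssim\sigma_j$ and $\kappa=\sum\vartheta_j\kappa_j\asymp\xi^{-(p+1)/2}$.

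Let $S_t$ be the image of $S/t$ under $\omega\mapsto t\omega$, averaged over rotations. Then
$$\int(1-\cos(a\cdot\omega))\,dS_t=\bar V(t|a|)/t .$$
By Lemma 3, this converges to $|a|\lim\bar V(t)/t$. By (18), the measures $\min\{1,|\omega|^2\}S_t$ are bounded and tight on $\mathbb R^p\setminus\{0\}$. Uniqueness in the Lévy–Khintchine formula shows that $S_t$ converges vaguely to a multiple of $|\omega|^{-p-1}d\omega$. In the variable $\xi=|\omega|^2/2$, the limit is $\beta\xi^{-3/2}d\xi$, where $\beta=c_p'\lim\bar V(t)/t$ and $c'_p>0$ depends only on $p$.

Now $\alpha^\top K_{g+j}\alpha=\int(\hat k_{g+j}/\hat k_\theta)\,dS$. By (4), the frequencies for which $t|\omega|$ is small or large contribute uniformly little. Elsewhere, $t\hat k_{g+j}/\hat k_\theta$ converges uniformly to $\kappa_j/\kappa$ as a function of $\xi=t^2|\omega|^2/2$. So $\alpha^\top K_{g+j}\alpha\to I_j$, and (1) passes to the limit. Since some $\vartheta_j$ is positive, $\beta>0$.

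Lemma 2 gives $\vartheta_j=c_p\beta\sigma_j$, and item 2 of Theorem 2 forces $\beta\gtrsim1$. The sequence was arbitrary. Hence, as $\sigma_g\to0$ and $h/\sigma_g\to0$, the ratio $\theta_g/\sigma_g$ stays bounded away from zero and
$$\theta_g/\sigma_g-c_pc_p'\,\bar V(\sigma_g)/\sigma_g\to0 .$$
Lemma 3, applied with $t=\sigma_g$ and $t'=\sigma_{g'}$, concludes the proof. ∎

### E. Proof of Theorem 3

The upper bound follows from Proposition 2 when $\lambda\le1$, and from $\sum\theta_g\lesssim1$ otherwise. We prove the lower bound in three ranges.

*Case $\lambda>\lambda_0$.* If $\bar w=0$, then $\|\bar u\|_D=\|f_*\|_D>0$. Otherwise (1), (2) and (7) give
$$m\lambda\sum\theta_g=\langle\varepsilon+X\bar u,X\bar f\rangle\lesssim(1+\|X\bar u\|)\sqrt m\sum\theta_g,$$
so $\|X\bar u\|\gtrsim\sqrt m$. Inequality (9) remains valid with $h\asymp m^{-1/(2p+2)}$, and $W\le\sum\theta_g\lesssim1$. Therefore $\|\bar u\|_D\gtrsim1$.

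*Case $\Lambda m^{-1/2}\le\lambda\le\lambda_0$.* We may assume that $\Lambda$ was chosen large enough for item 3 of Theorem 2 to apply. With (10) and (2), that item gives $|\bar u|_r\lesssim h^{p/2+1-r}$. We conclude by (17).

*Case $\lambda\le\Lambda m^{-1/2}$.* We must exclude that the fine kernels cancel the error of the coarse ones. We use the notation of Proposition 2, and set
$$\varrho=h^{p/2+1},\qquad\sigma_J=h,\qquad u_j=f_*-\sum_{g\le j}\bar w_g .$$
Let $M$ and $L'$ be large powers of two. The constants below do not depend on them.

*Step 1: a good truncation.* For $j\ge J$, we have $\|u_j\|_D+\sigma_j^r|u_j|_r\lesssim\varrho$. Extension by zero is bounded on $H^{1/4}$, so interpolation gives $\|1_Du_j\|_{H^{1/4}}\lesssim\sigma_j^{-1/4}\varrho$. For $g>j$, split the frequencies at $(\sigma_j\sigma_g)^{-1/2}$. Use this bound above the split, and (4) below it. We get
$$|\langle u_j,\bar w_g\rangle_{L^2(D)}|\lesssim\varrho\,2^{-(g-j)/8}\theta_g\sigma_g^{p/2}.$$
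Since $u_j=\bar u+\sum_{g>j}\bar w_g$,
$$\|u_j\|_D^2\lesssim\varrho\|\bar u\|_D+\varrho\sum_{g>j}2^{-(g-j)/8}\theta_g\sigma_g^{p/2}.$$
As a sequence in $j\ge J$, the last sum has $\ell^2$ norm $O(\varrho)$. So for some $j\in[J+M,J+2M)$, the ratio $\gamma=\|u_j\|_D/\varrho$ satisfies
$$\gamma^2\lesssim\|\bar u\|_D/\varrho+M^{-1/2}.\tag{20}$$

*Step 2: a test function.* Let $\varphi_h$ be an even mollifier of radius $h$, and $\psi=\varphi_h*\partial_eu_j$. Each $\varphi_h*\partial_ek_g$ is odd, so (16) gives
$$\langle\eta,\psi\rangle=\langle\eta,\partial_ef_*\rangle+O(h)\gtrsim1 .$$
Polynomial approximation on balls of radius $2h$, together with (8), bounds $u_J$ by $O(\varrho)$ in $L^2$ of the $h$-neighborhood of $D$. The same then holds for $u_j$. Therefore
$$\|\psi\|_D+h^r|\psi|_r\lesssim h^{p/2},\qquad\sup_D|\psi|\lesssim1,\qquad\|X\psi\|\lesssim\sqrt{m/N}.$$
On the set $D^\circ\subset D$ of points at distance at least $h$ from $\partial D$, we have the better bound $\|\psi\|_{L^2(D^\circ)}\lesssim\gamma h^{p/2}$.

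Let $B_j=\sum_{g>j}b_gA_g$. By (1), $(1-\sum_{J<g\le j}b_g)\,a=\varepsilon+Xu_j-B_ja$. The sum of these $b_g$ is $O(Q/(m\sigma_j^{p/2}))=o(1)$. Since $\langle a,X\psi\rangle=T\langle\eta,\psi\rangle$,
$$\sqrt m\lesssim|\langle Xu_j,X\psi\rangle|+|\langle\varepsilon,X\psi\rangle|+|\langle B_j\varepsilon,X\psi\rangle|+|\langle a-\varepsilon,B_jX\psi\rangle|.\tag{21}$$

*Step 3: the four terms.* By (5) at the smallest admissible $\ell$, the first term is at most $C\sqrt m\,(\gamma+o(1))$.

For the second, let $U$ be a fixed union of cells at scale $s=h/L'$. Point evaluations in $U$ are uniformly bounded for the Hilbert norm
$$s^{-p/2}\big(\|\phi\|_{L^2(U)}^2+s^{2r}|\phi|_r^2\big)^{1/2}.$$
So the functional $\sum_{x_i\in U}\varepsilon_i\delta_{x_i}$ has expected squared norm $O(m|U|)$. Apply this to the cells contained in $D^\circ$, and then to the remaining cells, whose volume is $O(h)$. We get
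$$|\langle\varepsilon,X\psi\rangle|\lesssim\sqrt m\,\big(L'^{\,p/2}\gamma+L'^{\,p/2-r}+o(1)\big).$$

For the third, use the same Hilbert norm with $s=h$ and $U=D$. The functional $\phi\mapsto\langle A_g\varepsilon,X\phi\rangle$ has expected squared norm at most $C\,\mathbb E\|A_g\mathbf 1\|^2\lesssim m^2\sigma_g^p(1+m\sigma_g^p)$. Summing over $g>J+M$ as in the proof of (13),
$$|\langle B_j\varepsilon,X\psi\rangle|\lesssim1+Q\,(\log m+m\sigma_{J+M}^p)^{1/2}\lesssim\sqrt m\,(2^{-Mp/2}+o(1)).$$

For the fourth, recall that $\|a-\varepsilon\|\lesssim\sqrt N$. By (6), the indices $g>j$ with $\sigma_g^p>m^{-5/4}$ satisfy $\sum b_g\|A_g\|\lesssim2^{-Mp/2}+o(1)$. For the other indices,
$$\sum b_g\|A_gX\psi\|\lesssim\sum b_g\|A_g\mathbf 1\|\lesssim1+Q\sqrt{\log m}.$$
As $N\sqrt{\log m}=o(\sqrt m)$, the fourth term is also at most $C\sqrt m\,(2^{-Mp/2}+o(1))$.

Inserting these bounds and (20) in (21), we obtain
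$$1\lesssim L'^{\,p/2}\big(\|\bar u\|_D/\varrho+M^{-1/2}\big)^{1/2}+L'^{\,p/2-r}+2^{-Mp/2}+o(1).$$
Choosing first $L'$ and then $M$ large gives $\|\bar u\|_D\gtrsim\varrho$. ∎
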